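\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\title{{\bf How Many Places Does the Winner Formula Predict?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract.}
Suppose that $n$ players have independent continuous scores with distribution functions $\exp\{-c_ir(x)(1+\delta_i(x))\}$. When the errors $\delta_i$ are small in the tail, the winner is chosen almost proportionally to the weights $c_i$. We ask how far down the table of results this rule can be iterated. If $|\delta_i|\le\eps<1$, it gives the joint law of the first $k$ places to within $k^{3/2}\eps/(1-\eps)$ in total variation, for all weights and with no smoothness assumption. The exponent $3/2$ is best possible, and in the critical zone we obtain a sharp Gaussian upper bound. If the errors take only two forms and the normalized weights are $o(1/k)$, the best exponent is $5/4$. We also show that the ranking of independent continuous variables whose distribution functions are within $\eps$ of their average is $O(n^{3/2}\eps)$-close to uniform. For $\eps=O(n^{-3/2})$ and a given Cram\'er--von Mises dispersion, the riffle shuffle is asymptotically the worst case.
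\end{quote}

\bigskip\noindent Keywords: limit theorem, argmaximum, Luce model, total variation, riffle shuffle.

\section{Introduction}

Consider independent positive random variables (r.v.'s) $X_1,\dots,X_n$, the scores of $n$ players. Their distribution functions (d.f.'s) $F_i=\exp\{-\nu_i\}$ are assumed continuous, and positive on $(0,\infty)$. Following Davydov and Rotar \cite{dr}, we write
\begin{equation}\label{model}
\nu_i(x)=c_i\,r(x)\,(1+\delta_i(x)),\qquad b_n=\sum_{i=1}^nc_i,\qquad \alpha_i=\frac{c_i}{b_n},
\end{equation}
where $c_i>0$, and $r$ is continuous and non-increasing, with $r(0)=\infty$ and $r(\infty)=0$. It is proved in \cite{dr} that player $i$ wins with probability $\alpha_i(1+o(1))$, provided that $b_n\to\infty$, that the functions $1+\delta_i$ are uniformly bounded away from $0$ and $\infty$, and that $\delta_i(x)\to0$ uniformly in $i$ as $x\to\infty$.

One may remove the winner and use the same formula for the second place, then for the third, and so on. This predicts that the first $k$ places go to the distinct players $i_1,\dots,i_k$ with probability
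\begin{equation}\label{luce}
Q_{nk}(i_1,\dots,i_k)=\prod_{j=1}^k\frac{\alpha_{i_j}}{1-\alpha_{i_1}-\dots-\alpha_{i_{j-1}}}.
\end{equation}
This is the law of Luce and Plackett \cite{luce,plackett}, and it is exact when all $\delta_i$ vanish. Our question is: \textit{how large may $k$ be before the prediction fails?} For the machine with many parts discussed in \cite{dr}, it concerns the order of the first $k$ breakdowns.

The later work on the winner problem that we know deals with the very top of the table. A Poisson limit theorem, which describes a fixed number of places in the weak topology, is proved in \cite{dr2}, and Gaussian scores are treated in \cite{zmm}. For identically distributed r.v.'s, a growing number of extreme \textit{values} can be approximated in total variation under conditions on the density; see \cite{reiss}. That approach is unavailable here, because small errors $\delta_i$ are compatible with mutually singular tails.

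The closest results come from card shuffling. Bayer and Diaconis \cite{bd} showed that a riffle shuffle of $n$ cards needs about $n^{3/2}$ packets to mix, and found the limiting distance from uniformity. For the shelf shuffle of \cite{dfh}, Chen and Ottolini \cite{co} obtained the threshold $n^{5/4}$; an asymmetric version is studied in \cite{tripathi}. The riffle and shelf shuffles correspond to rankings of particular independent r.v.'s, and the proofs in \cite{bd,co} use an explicit formula for the probability of every permutation.

We will show that the exponent $3/2$ and the Gaussian profile of \cite{bd} describe the worst case over \textit{all} distributions and weights in (\ref{model}). A direct comparison of the scores gives only the exponent $2$ (see Section \ref{remarks}). Our starting point is a conditional version of the basic formula of \cite{dr}.

\section{Main Results}

Let $Z_1>\dots>Z_n$ be the ordered scores, and let $I_j$ be the number of the player in place $j$. Denote by $P_{nk}$ the law of $(I_1,\dots,I_k)$, and set
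\[
\Delta_{nk}=\sup_B|P_{nk}(B)-Q_{nk}(B)|.
\]
This distance is non-decreasing in $k$. Limits are taken as $n\to\infty$. The number $k$ and all objects in (\ref{model}) may depend on $n$.

\subsection{An inequality and a limit theorem}

\begin{Theorem}\label{th1}
Let $x_0\ge0$, and let $|\delta_i(x)|\le\eps<1$ for all $i\le n$ and $x\ge x_0$. Then, for any weights and any $k\le n$,
\[
\Delta_{nk}\le\frac{\eps}{1-\eps}\,k^{3/2}+P(Z_k\le x_0).
\]
\end{Theorem}

The level $x_0$ is easy to choose if no player has a large weight. Suppose that
\begin{equation}\label{neg}
k\to\infty,\qquad k\max_{i\le n}\alpha_i\to0,
\end{equation}
and set
\[
\eps_{nk}=\sup\{|\delta_i(x)|:\ i\le n,\ b_nr(x)\le2k\}.
\]

\begin{Corollary}\label{cor}
If (\ref{neg}) holds and $k^{3/2}\eps_{nk}\to0$, then $\Delta_{nk}\to0$.
\end{Corollary}

\subsection{The critical zone}

Let $\Phi$ be the standard normal d.f., and let $\Psi(\sigma)=2\Phi(\sigma/2)-1$. This is the total variation distance between $N(0,1)$ and $N(\sigma,1)$.

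\begin{Theorem}\label{th2}
Let $k\to\infty$, and let levels $x_n>0$ satisfy
\begin{equation}\label{crit}
P(Z_k\le x_n)\to0,\qquad \sup_{i\le n,\ x\ge x_n}b_nr(x)|\delta_i(x)|=O(k^{-1/2}).
\end{equation}
Set
\[
\sigma_n^2=\int_{x_n}^\infty r^2\sum_{i<l}c_ic_lF_iF_l\,(\delta_i-\delta_l)^2\ d(F_1+\dots+F_n).
\]
Then, for any weights, $\ \Delta_{nk}\le\Psi(\sigma_n)+o(1)$.
\end{Theorem}

If (\ref{neg}) holds and $k^{3/2}\eps_{nk}=O(1)$, then (\ref{crit}) is true with $b_nr(x_n)=2k$.

\subsection{Errors lying on a line}

\begin{Theorem}\label{th3}
Suppose that (\ref{neg}) holds and that $\delta_i=\delta+\theta_i\tilde\delta$ for some functions $\delta,\tilde\delta$ and numbers $\theta_i$. If $k^{5/4}\eps_{nk}\to0$, then $\Delta_{nk}\to0$.
\end{Theorem}

This covers the case where there are only two distinct functions among the $\delta_i$. In Section \ref{sharp} we show that the exponents $3/2$ and $5/4$ and the function $\Psi$ cannot be improved, even for a single sequence satisfying the conditions of \cite{dr}. Three distinct functions $\delta_i$ are enough to force the exponent $3/2$. The same section treats complete rankings.

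\section{Proofs}

\subsection{A basic formula for consecutive places}

Put $R=b_nr$ and $D_i=R\delta_i$, so that $\nu_i=\alpha_i(R+D_i)$. Let $D=(D_1,\dots,D_n)$, with $D(\infty)=0$.

To \textit{freeze} $D$ below $x_0$ means to replace $D(x)$ by $D(x_0)$ for $x<x_0$; we freeze the $\delta_i$ in the same sense. Either operation produces continuous d.f.'s of the form (\ref{model}). The old and new scores can be coupled so that those above $x_0$ coincide. Hence freezing changes $\Delta_{nk}$ by at most $P(Z_k\le x_0)$. In this subsection we assume that either $D$ is bounded or $|\delta_i|\le\eps<1$ everywhere, which makes all expectations below finite.

For a set $S$ of players and $f\in\mathbb R^n$, write
\[
\alpha(S)=\sum_{i\in S}\alpha_i,\qquad |f|_S^2=\sum_{i<l;\ i,l\in S}\alpha_i\alpha_l(f_i-f_l)^2,\qquad \|f\|=\max_i|f_i|.
\]
Thus $|f|_S^2$ is $\alpha(S)^2$ times the variance of $f$ under the probabilities $\alpha_i/\alpha(S)$, $i\in S$. It is a non-negative quadratic form, and
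\begin{equation}\label{norm}
|f|_S\le\alpha(S)\|f\|,\qquad 0\le|f|_S^2-|f|^2_{S\setminus\{i\}}\le4\alpha_i\|f\|^2.
\end{equation}

Let $Z$ and $I$ be the maximum and the argmaximum of the scores in $S$, and let $H_S=\prod_{i\in S}F_i$. For $i\in S$ and $0<x\le\infty$, Fubini's theorem gives
\[
P(I=i\mid Z\le x)=-\int_0^x\frac{H_S(z)}{H_S(x)}\,d\nu_i(z)=E[\nu_i(Z)\mid Z\le x]-\nu_i(x).
\]
For $x=\infty$ this is the basic formula of \cite{dr}. Set
\[
G_S(x)=E[D(Z)\mid Z\le x],\qquad e=G_S(x)-D(x).
\]
The probability above equals $\alpha_i(t+e_i)$, where $t$ does not depend on $i$. We find $t$ by summing over $i\in S$, and get
\begin{equation}\label{basic}
P(I=i\mid Z\le x)=\frac{\alpha_i}{\alpha(S)}(1+\zeta_i),\qquad \zeta_i=\sum_{l\in S}\alpha_l(e_i-e_l).
\end{equation}

Now let $Z_0=\infty$ and $S_j=\{1,\dots,n\}\setminus\{I_1,\dots,I_j\}$, and define
\[
\cF_j=\sigma(I_1,\dots,I_j),\qquad \cG_j=\sigma(I_1,Z_1,\dots,I_j,Z_j).
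\]
Given $\cG_j$, the scores in $S_j$ are independent and conditioned to lie below $Z_j$. So (\ref{basic}) gives the law of $I_{j+1}$ given $\cG_j$. By linearity, the law of $I_{j+1}$ given $\cF_j$ has the same form, with $S=S_j$ and with $e$ replaced by
\[
e^{(j)}=E[D(Z_{j+1})-D(Z_j)\mid\cF_j].
\]
Its $\chi^2$-divergence from the prediction (\ref{luce}) is therefore
\[
v_j=\sum_{i\in S_j}\frac{\alpha_i}{\alpha(S_j)}\zeta_i^2=|e^{(j)}|^2_{S_j}.
\]
If $\|D\|\le\eta$ everywhere, then $|\zeta_i|\le4\eta$ under either conditioning.

Consider the law that follows $P_{nk}$ for $m$ places and the rule (\ref{luce}) afterwards. Relative entropy does not exceed the $\chi^2$-divergence, so by the chain rule the entropy of $P_{nk}$ relative to this law is at most $\sum_{j=m}^{k-1}Ev_j$. Pinsker's inequality yields
\begin{equation}\label{pinsker}
\Delta_{nk}\le\Delta_{nm}+\Big(\frac12\sum_{j=m}^{k-1}Ev_j\Big)^{1/2},\qquad 0\le m\le k,
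\end{equation}
where $\Delta_{n0}=0$.

\subsection{Proof of Theorem \ref{th1} and Corollary \ref{cor}}

After freezing the $\delta_i$ below $x_0$, we may assume that $|\delta_i|\le\eps$ everywhere. Set
\[
\Gamma_j=\sum_{l=1}^j\ \sum_{i\in S_{l-1}}\big(\nu_i(Z_l)-\nu_i(Z_{l-1})\big).
\]
The inner sum equals $-\ln\{H_{S_{l-1}}(Z_l)/H_{S_{l-1}}(Z_{l-1})\}$, which is standard exponential given $\cG_{l-1}$. Hence $\Gamma_j$ is a random walk with standard exponential steps. The sets $S_l$ decrease, so
\[
\Gamma_j\ge\sum_{i\in S_{j-1}}\nu_i(Z_j)\ge(1-\eps)\,\alpha(S_{j-1})R(Z_j).
\]
With $\eps'=\eps/(1-\eps)$, it follows from (\ref{norm}) that
\[
|D(Z_{j+1})-D(Z_j)|_{S_j}\le\eps'(\Gamma_j+\Gamma_{j+1}).
\]
By Jensen's inequality,
\[
Ev_j\le\eps'^2(4j^2+8j+2)\le2\eps'^2\big((j+1)^3-j^3\big).
\]
The theorem now follows from (\ref{pinsker}) with $m=0$.

For the corollary, choose $x_0$ with $R(x_0)=2k$. Then $\nu_i(x_0)\sim2k\alpha_i\to0$ uniformly in $i$. The number of scores above $x_0$ has mean $(2+o(1))k$, and its variance is at most its mean. So $P(Z_k\le x_0)\to0$. \done

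\subsection{A normal approximation}

\begin{Lemma}\label{normal}
Let $\sup_x\|D(x)\|\to0$, let $V=\sum_{j<k}v_j$, and let $0\le\sigma<\infty$.
\begin{description}
\item[(A)] If $V\le\sigma^2+o_P(1)$, then $\limsup\Delta_{nk}\le\Psi(\sigma)$.
\item[(B)] If $V\ge\sigma^2-o_P(1)$, then $\liminf\Delta_{nk}\ge\Psi(\sigma)$.
\end{description}
\end{Lemma}

\noindent{\bf Proof.} Write $P,Q$ for $P_{nk},Q_{nk}$, and fix $t>0$. Let $\tau$ be the largest $m\le k$ with $\sum_{j<m}v_j\le t$. It is a stopping time, since $v_j$ is $\cF_j$-measurable. We observe $I_1,\dots,I_\tau$ and then toss $n$ coins. The coins are fair under $Q$, and under $P$ they have probabilities $(1\pm\beta)/2$, where $n\beta^2=t-\sum_{j<\tau}v_j$.

In this experiment all one-step likelihood ratios tend to $1$ uniformly, and the one-step $\chi^2$-divergences add up to exactly $t$. By Taylor's formula, a step with divergence $v$ adds to the log-likelihood ratio $\Lambda$ a term with conditional $P$-mean $(1+o(1))v/2$ and conditional $P$-variance $(1+o(1))v$. The martingale central limit theorem \cite[Ch.~3]{hh} gives $\Lambda\Rightarrow N(t/2,t)$ under $P$. So the total variation distance in this experiment, which is $E_P(1-e^{-\Lambda})^+$, tends to $\Psi(\sqrt t)$.

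In case (A), take $t>\sigma^2$. Then $P(\tau=k)\to1$, and uniformly in $B$,
\[
P(B)-Q(B)\le P(B,\tau=k)-Q(B,\tau=k)+o(1)\le\Psi(\sqrt t)+o(1).
\]
In case (B), take $t<\sigma^2$. Since the $v_j$ are uniformly small, $n\beta^2\to0$ in probability, and the coins contribute $o_P(1)$ to $\Lambda$. Hence the distance between the laws of $(I_1,\dots,I_\tau)$ also tends to $\Psi(\sqrt t)$, and it is at most $\Delta_{nk}$. In both cases, let $t\to\sigma^2$. \done

\subsection{Proof of Theorem \ref{th2}}

Freeze $D$ below $x_n$. Then $\|D\|\le\eta$ everywhere, where $k\eta^2=O(1)$, and we may assume $\eta\le1/8$. By Lemma \ref{normal}, applied along subsequences on which $\sigma_n$ converges, it suffices to prove
\begin{equation}\label{goal}
V\le\sigma_n^2+o_P(1).
\end{equation}
(If $\sigma_n\to\infty$, there is nothing to prove.) Set $g_j=G_{S_j}(Z_j)$ and, for $1\le j<k$,
\[
u_j=|D(Z_j)|^2_{S_j},\qquad w_j=|g_j-D(Z_j)|^2_{S_j}+|g_{j-1}|^2_{S_{j-1}}.
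\]
Both are $O(\eta^2)$. We have $v_0\le\eta^2$, and by Jensen's inequality
\begin{equation}\label{vw}
v_j\le E[w_j\mid\cF_j],\qquad 1\le j<k.
\end{equation}

\textit{Step 1: the sums of $w_j$ and $u_j$ are close.} Fix $S$, and omit it from the notation. Since $H$ is continuous and $H(x)G(x)=\int_0^xD\,dH$,
\[
d(H|G|^2)=\big(2\langle G,D\rangle-|G|^2\big)\,dH=\big(|D|^2-|G-D|^2\big)\,dH.
\]
Integration over $(0,x]$ gives
\begin{equation}\label{energy}
E\big[\,|G(Z)-D(Z)|^2-|D(Z)|^2\ \big|\ Z\le x\big]+|G(x)|^2=0.
\end{equation}
This is a form of the variance identity of Efron and Johnstone \cite{ej}.

Define $u_j'$ and $w_j'$ like $u_j$ and $w_j$, but with $S_j$ replaced by $S_{j-1}$, both in the quadratic form and in $g_j$. By (\ref{energy}), the r.v.'s $w_j'-u_j'$ are martingale differences with respect to $(\cG_j)$.

To compare them with $w_j-u_j$, condition all scores in $S$ to lie below $x$. The maxima over $S$ and $S\setminus\{i\}$ differ only if $i$ wins, and by (\ref{basic}) this has probability at most $2\alpha_i/\alpha(S)$. Therefore
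\[
|G_S(x)-G_{S\setminus\{i\}}(x)|_S\le4\alpha_i\eta.
\]
Together with (\ref{norm}), this shows that $w_j-w_j'$ and $u_j-u_j'$ are $O(\alpha_{I_j}\eta^2)$. Since $\sum_j\alpha_{I_j}\le1$,
\begin{equation}\label{step1}
\max_{m<k}E\Big(\sum_{j=1}^m(w_j-u_j)\Big)^2=O(k\eta^4)\to0.
\end{equation}

\textit{Step 2: the sums $U_m=u_1+\dots+u_m$ are almost non-random.} Let $m<k$. Denote by $U_m^{(i)}$ the same sum for the game from which player $i$ is withdrawn, with $D$ and the numbers $\alpha_l$ unchanged. It does not depend on $X_i$, so the Efron--Stein inequality \cite[Theorem 3.1]{blm} gives
\[
{\rm Var}\,U_m\le\sum_iE\big(U_m-U_m^{(i)}\big)^2.
\]
Let $\rho_i$ be the place of player $i$. The withdrawal changes each term with $j<\rho_i$ by at most $4\alpha_i\eta^2$. If $\rho_i\le m$, it also deletes the term of player $i$, shifts the later terms without changing them, and adds one term at the end. So
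\[
|U_m-U_m^{(i)}|\le\eta^2\big({\bf 1}\{\rho_i\le k\}+4\alpha_i\min(\rho_i,k)\big).
\]
By (\ref{basic}), as long as player $i$ remains, the next place goes to $i$ with conditional probability at least $\alpha_i/2$. Hence $E\min(\rho_i,k)^2\le kE\rho_i\le2k/\alpha_i$. Also $\sum_i{\bf 1}\{\rho_i\le k\}=k$. Consequently,
\begin{equation}\label{step2}
\max_{m<k}{\rm Var}\,U_m=O(k\eta^4)\to0.
\end{equation}
On the event $\{Z_k>x_n\}$,
\[
U_{k-1}\le\sum_{m=1}^n{\bf 1}\{X_m>x_n\}\sum_{i<l}{\bf 1}\{X_i,X_l<X_m\}\,\alpha_i\alpha_l\big(D_i(X_m)-D_l(X_m)\big)^2.
\]
The mean of the right-hand side is at most $\sigma_n^2$. Since always $U_{k-1}\le k\eta^2$, we get $EU_{k-1}\le\sigma_n^2+o(1)$. Then (\ref{step1}) gives
\begin{equation}\label{mean}
\sum_{j=1}^{k-1}Ew_j\le\sigma_n^2+o(1).
\end{equation}

\textit{Step 3: conditioning on $\cF_j$.} Put
\[
T_m=\sum_{j=m}^{k-1}(w_j-Ew_j),\qquad \xi_j=E[w_j\mid\cF_j]-Ew_j.
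\]
By (\ref{step1}) and (\ref{step2}), $\max_mE|T_m|\to0$. For $j\ge m$ the r.v. $\xi_m$ is $\cF_j$-measurable, and hence
\[
E\Big(\sum_j\xi_j\Big)^2\le2\sum_mE\Big[\xi_m\sum_{j\ge m}\xi_j\Big]=2\sum_mE[\xi_mT_m]\le O(k\eta^2)\max_mE|T_m|\to0.
\]
With (\ref{vw}) and (\ref{mean}), this proves (\ref{goal}). \done

\subsection{Proof of Theorem \ref{th3}}

Freeze $D$ below a point $x_0$ with $R(x_0)=2k$. As in the proof of Corollary \ref{cor}, this changes $\Delta_{nk}$ by $o(1)$. Now $\|D\|\le\eta:=2k\eps_{nk}$, and $k\eta^4\to0$.

\textit{Step 1: passage to a Poisson process.} As in \cite{dr}, take $y=\sum_i\nu_i(x)$ as a new variable. Every $\nu_i$ is a non-decreasing $1$-Lipschitz function of $y\in[0,\infty)$. If all $\theta_i$ are equal, then $\nu_i=\alpha_iy$ and (\ref{luce}) is exact. Otherwise, after centering and rescaling the $\theta_i$,
\[
\nu_i=\alpha_i(y+\theta_i\psi(y)),\qquad \sum_i\alpha_i\theta_i=0,\qquad \max_i|\theta_i|=1,\qquad |\psi|\le2\eta,
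\]
where $\psi$ is Lipschitz and $\psi(0)=0$.

Let $Y_1<Y_2<\dots$ be a Poisson process of rate one, and $Y_0=0$. Given this process, attach to the points independent labels $L_j$, where $L_j=i$ with probability $\alpha_i(1+\theta_i\psi'(Y_j))$. The first points carrying the labels $1,\dots,n$ are independent and distributed as $y(X_1),\dots,y(X_n)$. So the first $k$ distinct labels have law $P_{nk}$. For independent labels with law $(\alpha_i)$, they have law $Q_{nk}$.

In the latter case, until $k$ distinct labels have appeared, each label is a repetition with conditional probability at most $k\max_i\alpha_i\to0$. By Markov's inequality, $2k$ labels contain $k$ distinct ones with probability tending to one. It is thus enough to show that the law of $(L_1,\dots,L_{2k})$ approaches the product law in total variation.

\textit{Step 2: a recursion.} In this proof $\|\cdot\|$ is the supremum norm on $[0,\infty)$, and $C$ denotes absolute constants. For bounded $f$, set $\pi_jf=E[f(Y_j)\mid L_1,\dots,L_j]$ and
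\[
Kf(y)=\int_0^\infty f(y+t)e^{-t}dt,\qquad \nabla f=Kf-f,\qquad Jf=K(f\psi').
\]
If $f$ is also Lipschitz, then $(Kf)'=K(f')=\nabla f$, and so
\begin{equation}\label{parts}
Jf=\nabla(f\psi)-K(f'\psi).
\end{equation}
In particular $J1=\nabla\psi$, and
\[
P(L_{j+1}=i\mid L_1,\dots,L_j)=\alpha_i(1+\theta_i\,\pi_j\nabla\psi).
\]
Define
\[
m_j=\sup\big\{E\big(\pi_j\nabla(h\psi)\big)^2:\ h\ \text{Lipschitz},\ \|h\|+\|h'\|\le1\big\}\le16\eta^2.
\]
Taking $h=1$ and arguing as for (\ref{pinsker}), we see that it suffices to prove $M:=\sum_{j<2k}m_j\to0$.

By Bayes' formula, with $\theta=\theta_{L_{j+1}}$,
\begin{equation}\label{bayes}
\pi_{j+1}f-\pi_jKf=\theta\,\frac{\pi_jJf-(\pi_jKf)(\pi_j\nabla\psi)}{1+\theta\,\pi_j\nabla\psi}.
\end{equation}
The left-hand side has zero mean given $L_1,\dots,L_j$, and the denominator exceeds $1/2$ for large $n$. With $f_l=K^lf$, we have the orthogonal decomposition
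\[
\pi_jf=f_j(0)+\sum_{l=0}^{j-1}\big(\pi_{j-l}f_l-\pi_{j-l-1}Kf_l\big).
\]
So (\ref{bayes}) gives
\begin{equation}\label{orth}
E(\pi_jf)^2\le\|f_j\|^2+8\sum_{l=0}^{j-1}\Big(E(\pi_{j-l-1}Jf_l)^2+\|f_l\|^2m_{j-l-1}\Big).
\end{equation}

\textit{Step 3: estimates.} Comparing two consecutive gamma densities, we find that $K^l\nabla f(y)=E[f(y+Y_l)(Y_l/l-1)]$ for $l\ge1$. Hence the operator $K^l\nabla$ has norm at most $C(l+1)^{-1/2}$ for all $l\ge0$. The operator $K^l\nabla^2$ is a product of two such operators with indices about $l/2$, so its norm is at most $C(l+1)^{-1}$.

Now let $f=\nabla(h\psi)$, where $\|h\|+\|h'\|\le1$. Then
\[
\|f_l\|\le\frac{C\eta}{\sqrt{l+1}}\quad(l\ge0),\qquad \|f_l'\|=\|K^{l-1}\nabla^2(h\psi)\|\le\frac{C\eta}{l+1}\quad(l\ge1).
\]
By (\ref{parts}) and the definition of $m_t$, for $l\ge1$ and all $t$,
\begin{equation}\label{Jf}
E(\pi_tJf_l)^2\le\frac{C\eta^2m_t}{l+1}+\frac{C\eta^4}{(l+1)^2}.
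\end{equation}
This is true for $l=0$ as well. Indeed, $Jf=JK(h\psi)-J(h\psi)$. The function $K(h\psi)$ and its derivative are $O(\eta)$, so the first term is $O(\eta^2)$ by (\ref{parts}). For the second, we use that $\psi\psi'$ is the derivative of $\psi^2/2$:
\[
J(h\psi)=\tfrac12\nabla(h\psi^2)-\tfrac12K(h'\psi^2)=O(\eta^2).
\]
This is the step that needs a single function $\psi$.

Inserting these bounds in (\ref{orth}) and taking the supremum over $h$, we obtain
\[
m_j\le\frac{C\eta^2}{j+1}+C\eta^4+C\eta^2\sum_{l=0}^{j-1}\frac{m_{j-l-1}}{l+1}.
\]
Summation gives $M\le C\eta^2\ln k+Ck\eta^4+CM\eta^2\ln k$. Since $k\eta^4\to0$, also $\eta^2\ln k\to0$, and therefore $M\to0$. \done

\section{On sharpness of the bounds, and complete rankings}\label{sharp}

\subsection{Rounded scores}

\textbf{EXAMPLE.} Fix $a>0$ and an integer $p\ge2$. Let $\varphi$ be the continuous function of period one and mean zero that has slope $p-1$ on $(0,1/p)$ and slope $-1$ on $(1/p,1)$. Its values are uniformly distributed between $\pm(p-1)/(2p)$. Set $\varphi_i(x)=\varphi(x-i/p)$ and
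\begin{equation}\label{example}
\nu_i(x)=(x+\varphi_i(x))^{-a}\quad(x\ge1),\qquad \nu_i(x)=\nu_i(1)\,x^{-a}\quad(x<1).
\end{equation}
This sequence satisfies the conditions of \cite{dr}, with $c_i=1$ and $r(x)=x^{-a}$. For $k=o(n)$, the error $\eps_{nk}$ is of order $(k/n)^{1/a}$.

Call $i\bmod p$ the \textit{type} of player $i$. Above level $1$, the score $X_i$ lies in the \textit{slots} $i/p+[0,1/p]+\mathbb Z$ of its type. So the scores are essentially Fr\'echet variables, rounded to one of $p$ shifted lattices.

\begin{Theorem}\label{th4}
Consider the sequence (\ref{example}).
\begin{description}
\item[(A)] Let $k\sim\lambda n^{2/(3a+2)}$ with $0<\lambda<\infty$, and let $B=a^3\lambda^{3+2/a}/(3a+2)$. Then
\[
\Delta_{nk}\to\Psi\left(\sqrt{\frac{(p-1)(p-2)}{12p^2}\,B}\right),
\]
and Theorem \ref{th2} applies with $\sigma_n^2\to(p-1)^2B/(12p^2)$. In particular, if $p\ge3$ and $k/n^{2/(3a+2)}\to\infty$, then $\Delta_{nk}\to1$.
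\item[(B)] If $p=2$ and $k/n^{4/(5a+4)}\to\infty$, then $\Delta_{nk}\to1$.
\end{description}
\end{Theorem}

The two thresholds are those at which $k^{3/2}\eps_{nk}$ and $k^{5/4}\eps_{nk}$ are of order one. So the exponents in Theorems \ref{th1} and \ref{th3} are exact. Letting $p\to\infty$, we see that $\Psi$ in Theorem \ref{th2} cannot be replaced by a smaller continuous function. For $a=1$, say, the winner formula predicts about $n^{2/5}$ places when there are three types, and about $n^{4/9}$ places when there are two.

\medskip\noindent{\bf Proof.} Set
\[
t_j=(n/j)^{1/a},\qquad \ell(x)=anx^{-a-1},\qquad \ell_j=\ell(t_j)=aj(j/n)^{1/a}.
\]
As $\Delta_{nk}$ is monotone in $k$, in (B) we may assume $k\le n^{4/(5a+4)}\ln n$. Then in both parts $k=o(n)$ and $\ell_k\to0$. By Chebyshev's inequality, $Z_j/t_j\to1$ in probability, uniformly for $j$ of order $k$.

We first describe the process locally. Condition on $\cG_j$, where $j\le k$ and $z=Z_j$ is of order $t_k$. Let $n_q\sim n/p$ be the number of remaining players of type $q$. As we move down from $z$, the next score appears at rate $n_q\,pa(x+\varphi_q(x))^{-a-1}$ in the slots of type $q$. Its owner is uniform among the remaining players of that type.

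Compare this with the \textit{periodic model}, the Poisson process with the constant rates $n_q\,paz^{-a-1}$ in the same slots. For a large constant $C$, the first three points of that model lie within $C\ln k/\ell(z)$ of $z$, with probability $1-O(1/k)$. Since $z\ell(z)$ is of order $k$, in this window the true and the periodic rates differ by a factor $1+O(k^{-1}\ln k)$. This remains so after two more players are removed. The window has total intensity $O(\ln k)$. Hence the periodic model gives the joint law of the next three scores up to $O(k^{-1}\ln^2k)$ in total variation.

In the periodic model, measure length by intensity. The position modulo a period is then a random walk with standard exponential steps on a circle of length $\ell\sim\ell(z)$. The law of one step is within $O(\ell)$ of the uniform law in total variation. By convolution, the law of two steps is within $O(\ell^2)$ of it.

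\medskip\textbf{(A)} Choose $x_n$ with $\sum_i(1-F_i(x_n))=k+k^{2/3}$. Then $x_n\sim t_k$ and $P(Z_k\le x_n)\to0$. For $x\ge x_n$,
\begin{equation}\label{Dex}
D_i(x)=-\ell(x)\big(\varphi_i(x)+O(1/x)\big),
\end{equation}
so (\ref{crit}) holds. Since $\varphi_1+\dots+\varphi_p=0$ and $\sum_iF_i'(x)\sim\ell(x)$,
\[
\sigma_n^2\sim\int_0^1\varphi^2dx\cdot\int_{x_n}^\infty\ell(x)^3dx\to\frac{(p-1)^2}{12p^2}\,B.
\]

Freeze $D$ below $x_n$, fix $\kappa>0$, and let $\kappa k\le j\le(1-\kappa)k$. With probability tending to one, the windows considered above lie over $x_n$, so the local description applies. It shows that, given $\cG_j$, the fractional part of $Z_{j+1}$ is asymptotically uniform. It also shows that, given $\cG_{j-1}$ and $I_j$, the fractional part of $Z_j$ is asymptotically uniform on the slot of $I_j$.

The average $\mu_q$ of $\varphi$ over $[q/p,(q+1)/p]$ is $0$ for $q=0$, and is $1/2-q/p$ for $1\le q<p$. Since $\|D\|=O(\ell_j)$ everywhere, (\ref{Dex}) and bounded convergence give
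\[
e^{(j)}_i=\ell_j\big(\mu_{(I_j-i)\bmod p}+o_P(1)\big).
\]
The $\mu_q$ sum to zero. Therefore, in probability and uniformly in these $j$,
\[
\frac{v_j}{\ell_j^2}\to\frac1p\sum_{q=0}^{p-1}\mu_q^2=\frac{(p-1)(p-2)}{12p^2}.
\]
All $v_j$ are $O(1/k)$, and $\sum_{j<k}\ell_j^2\to B$. Letting $\kappa\to0$, we conclude that $V\to(p-1)(p-2)B/(12p^2)$ in probability. Lemma \ref{normal} gives the limit of $\Delta_{nk}$. The last assertion of (A) follows by monotonicity in $k$.

\medskip\textbf{(B)} Here $\sqrt k\,\ell_k^2\to\infty$. Let $\chi_j=(-1)^{I_j}$, let $\bar\chi_j$ be the average of $(-1)^i$ over $S_j$, and consider the statistic
\[
T=\sum_{k/2\le j<k}\chi_j(\chi_{j+1}-\bar\chi_j).
\]
Under $Q_{nk}$ it is a sum of bounded martingale differences, so $T=O_P(\sqrt k)$.

Under the true law, subtract from the $j$-th term its conditional mean given $\cG_{j-2}$. Splitting the resulting sum according to $j\bmod3$ gives three martingales, so this sum is $O_P(\sqrt k)$. With probability tending to one, all the $Z_{j-2}$ involved are of order $t_k$. We may then compute the conditional means in the periodic model, with $\bar\chi_{j-2}$ in place of $\bar\chi_j$, at a cost of $O(k^{-1}\ln^2k)$ each.

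In that model, the type is a function $\chi=\pm1$ on the circle. It is constant on two arcs of almost equal length, and its mean is $\bar\chi_{j-2}$. Given $Z_j$, the mean of $\chi_{j+1}-\bar\chi_{j-2}$ is $O(\ell)$. The position of $Z_j$ on the circle is uniform up to $O(\ell^2)$. So, up to $O(\ell^3)$, the required mean is the one-step covariance of $\chi$ along the stationary walk. In terms of the Fourier coefficients $\hat\chi_m$, this covariance is
\[
\sum_{m\ne0}\frac{|\hat\chi_m|^2}{1+(2\pi m/\ell)^2}.
\]
It is at least a constant multiple of $\ell^2$, because $|\hat\chi_1|\to2/\pi$. Hence $T\ge ck\ell_k^2-O_P(\sqrt k)$ for some $c>0$. Thus $T/\sqrt k\to\infty$ in probability under $P_{nk}$, while it stays bounded in probability under $Q_{nk}$. \done

\subsection{Complete rankings}

Let now $F_1,\dots,F_n$ be arbitrary continuous d.f.'s on the line, and let $\bar F$ be their average. Take equal weights, so that $\Delta_{nn}$ is the distance between the ranking and a uniform permutation. Set
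\[
\eps=\max_i\sup_x|F_i(x)-\bar F(x)|,\qquad \omega^2=\frac1n\sum_{i=1}^n\int(F_i-\bar F)^2\,d\bar F.
\]

\begin{Theorem}\label{th5}
\begin{description}
\item[(A)] $\Delta_{nn}\le Cn^{3/2}\eps$, where $C$ is an absolute constant.
\item[(B)] If $\eps=O(n^{-3/2})$, then $\Delta_{nn}\le\Psi(n^{3/2}\omega)+o(1)$.
\item[(C)] For every $\sigma>0$ there are examples, along a sequence of values of $n$, with $\eps=O(n^{-3/2})$, $n^{3/2}\omega\to\sigma$ and $\Delta_{nn}\to\Psi(\sigma)$.
\end{description}
\end{Theorem}

\noindent{\bf Proof.} \textbf{(A)} Replacing $X_i$ by $\bar F(X_i)$ almost surely preserves the ranking. So we may assume that $\bar F(x)=x$ on $[0,1]$, and also that $n\ge2$ and $0<\eps<1/2$. Take $c_i=1$ and $r(x)=(-\ln x)^+$. Then $D_i(x)=-n\ln(F_i(x)/x)$ on $(0,1]$.

Freeze $D$ below $2\eps$; this changes each $\Delta_{nk}$ by at most $3n\eps$. Afterwards $D$ is bounded, $\|D(x)\|\le2n\eps/x$, and $F_i(x)\le3x/2$. Let $s=n-j$, and let $W_s$ be the $s$-th smallest of the independent uniform r.v.'s $F_i(X_i)$. Then $Z_{j+1}\ge2W_s/3$, and (\ref{norm}) gives
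\[
\sqrt{v_j}\le6s\eps\,E[W_s^{-1}\mid\cF_j].
\]
For $s\ge3$ we have $EW_s^{-2}=n(n-1)/((s-1)(s-2))$, so $Ev_j\le Cn^2\eps^2$. The step with $s=2$ adds at most $E\sqrt{v_{n-2}}\le12n\eps$ to the distance, since $EW_2^{-1}=n$. The last step is forced. By (\ref{pinsker}), the original scores therefore satisfy
\begin{equation}\label{rest}
\Delta_{nn}\le\Delta_{nk}+Cn\eps\sqrt{n-k},\qquad 0\le k\le n-2.
\end{equation}
For $k=0$ this is (A).

\textbf{(B)} Fix $\kappa\in(0,1/2)$. Condition (\ref{crit}) holds with $x_n=\kappa$ and $k=\lfloor(1-2\kappa)n\rfloor$. The geometric mean does not exceed the logarithmic mean, that is, $F_iF_l(\ln F_i-\ln F_l)^2\le(F_i-F_l)^2$. Hence
\[
\sigma_n^2\le n\int\sum_{i<l}(F_i-F_l)^2\,d\bar F=n^3\omega^2.
\]
Theorem \ref{th2} and (\ref{rest}) give $\Delta_{nn}\le\Psi(n^{3/2}\omega)+O(\sqrt\kappa)+o(1)$. Now let $\kappa\to0$.

\textbf{(C)} Let $N$ run through the powers of two, and choose $n$ so that $N/n^{3/2}\to\lambda=1/(\sigma\sqrt{12})$. Put $\theta_i=(i-1/2)/n$. Let the fractional part of $X_i$ be uniform on $((i-1)/n,i/n)$. Independently, let the integer part take each of the values $1,\dots,N-1$ with probability $1/N$, the value $0$ with probability $\theta_i/N$, and the value $N$ with probability $(1-\theta_i)/N$.

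Then $\eps=O(1/N)$. Writing $\{\cdot\}$ for the fractional part, we have
\[
N\big(F_i(x)-\bar F(x)\big)=\tfrac12-\{x-\theta_i\}
\]
for $x\in[1,N]$ with $\{x\}\notin[(i-1)/n,i/n]$. So $\omega^2\sim1/(12N^2)$, and $n^{3/2}\omega\to\sigma$.

Up to an error $n/N\to0$ in total variation, the ranking is obtained by sorting independent uniform labels from $\{0,\dots,N-1\}$ and breaking ties by index. Up to inversion and reversal, this is the result of $\log_2N$ riffle shuffles. By \cite{bd}, its distance from the uniform law tends to $1-2\Phi(-1/(4\sqrt3\,\lambda))$, which equals $\Psi(\sigma)$. \done

\section{Conclusive Remarks}\label{remarks}

\begin{enumerate}
\item The theorem of \cite{dr} on the winner is local: it concerns ratios of probabilities. A local statement for $k$ places is easy to obtain, but in a shorter range. Suppose $|\delta_i|\le\eps<1$ everywhere, and set $\gamma=(1+\eps)/(1-\eps)$. The r.v.'s $E_i=\nu_i(X_i)/c_i$ are independent exponentials, and
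\[
\gamma E_i<E_l\ \Longrightarrow\ X_i>X_l\ \Longrightarrow\ E_i\le\gamma E_l.
\]
So $P_{nk}(i_1,\dots,i_k)$ lies between two probabilities of the form (\ref{luce}). In them, $c_{i_j}$ is multiplied by $\gamma^{\pm(j-1)}$ and the weights of the other players by $\gamma^{\pm k}$. It follows that, for every list,
\[
|\ln(P_{nk}/Q_{nk})|\le\tfrac12k(k+1)\ln\gamma.
\]
This bound is small for $k=o(\eps^{-1/2})$, whereas Theorem \ref{th1} reaches $k=o(\eps^{-2/3})$.

\item The proof of Theorem \ref{th4} shows why two types differ from three. With three types, a player of type $q$ is followed slightly more often by type $q-1$ than by type $q+1$. This cyclic bias has order $k\eps_{nk}$ at each place, and $k$ places reveal a bias of order $k^{-1/2}$. With two types, the two directions of the cycle coincide, and the remaining bias has order $(k\eps_{nk})^2$.

\item Our conditions are best possible as conditions on the size of the errors. They are not necessary for each individual sequence: if all $\delta_i$ coincide, then $\Delta_{nk}=0$ however large they are. We have not determined the limit of $\Delta_{nk}$ at the threshold in Theorem \ref{th4}(B).
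\end{enumerate}

\end{document}
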